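# Class-Prior Estimation without Irreducibility for Almost Every Position of the Negative Class

Claude

*Autonomous unpublished manuscript*

## Abstract

In *positive-unlabeled* (PU) learning, the class prior must be recovered from a positive sample and a sample from a mixture whose other component is never observed. Distributional-assumption-free methods for *class-prior estimation* (CPE) need irreducibility, which restricts that unobserved component, and the known alternatives restrict it in other ways. Can the prior be recovered exactly when the negative distribution has an *arbitrary shape*? We show that it can, for *almost every position* of the negative class. We propose Phase CPE (PhCPE) and prove strong consistency for every negative distribution on $\mathbb R^d$ and Lebesgue-almost every translation of it, provided that the characteristic function of the *positive* distribution is not integrable. This condition is nearly necessary: for compactly supported positives, integrability against a logarithmic weight rules out every estimator. Our finite-sample bound has absolute constants and involves only the positive distribution. It gives polynomial rates of convergence, which are minimax optimal up to a factor $\sqrt{\log n}$ when the positive sample is at least as large as the unlabeled one.

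## 1 Introduction

PU learning trains a binary classifier without labeled negative examples [1, 2]. We consider the *case-control* setting, in which one sample is drawn from the positive class-conditional distribution $P_{\rm p}$ and another from
$$P_{\rm u}=\pi P_{\rm p}+(1-\pi)P_{\rm n}.$$
The standard risk estimators for PU classification take the class prior $\pi$ as an input [3, 4], so an error in CPE is passed on to the classifier.

The difficulty is that the latent distribution $P_{\rm n}$ may itself contain a multiple of $P_{\rm p}$. Distributional-assumption-free methods [5–9] estimate the maximum proportion $\kappa^*$ of $P_{\rm p}$ in $P_{\rm u}$, and assume *irreducibility* so that $\kappa^*=\pi$. Yao et al. [10] stressed that this assumption cannot be checked and asked whether it can be removed. Their regrouping method can reduce the bias, but it is not consistent [11]. Later methods obtain consistency by assuming something else about the negative class [11–13].

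Consider the example of [10], where $P_{\rm p}$ is uniform on $[\frac12,1]$, $P_{\rm n}$ is uniform on $[0,1]$, and $\pi=\frac12$. Move the negative class by any $z\in(0,\frac12)$. Irreducibility still fails, and $\kappa^*$ is still $\frac34$. Yet the jump of the unlabeled density at $\frac12$ reveals $\pi$. To imitate this jump, the negative class would need a jump at exactly the same place. Thus a failure of irreducibility can be stable, while confusing the two classes requires a coincidence.

We show that this phenomenon needs neither jumps nor any regularity of the negative class. Let $\varphi$ be the characteristic function of $P_{\rm p}$.

- If $\int|\varphi|=\infty$, one estimator converges to $\pi$ almost surely for **every** $P_{\rm n}$ and almost every translation of it (Theorem 2).
- For every pair of distributions, the translations at which the population version of the method errs by more than $s$ have volume at most $C/(sW)$. Here $C$ is absolute, and $W$ increases to $\int|\varphi|$ with the frequency cutoff. Theorem 1 is the finite-sample statement.
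- If $P_{\rm p}$ has compact support and $\int|\varphi(\omega)|\log^{\eta}(e+|\omega|)\,d\omega<\infty$ for some $\eta>\frac12$, no estimator has the first property (Theorem 3).
- Over bounded densities whose Fourier mass up to frequency $K$ grows at least like $K^a$, the minimax error from $m\ge n$ positive and $n$ unlabeled examples is $n^{-a/d}+m^{-a/(2d-2a)}$, up to $\sqrt{\log n}$ (Theorem 4).

To our knowledge, this is the first consistency theorem for the true class prior that leaves the shape of the negative distribution unrestricted.

Section 2 reviews the existing assumptions and defines generic consistency. Section 3 presents PhCPE and its analysis, Section 4 gives examples, and Section 5 concludes. The proofs are in Appendix A.

## 2 Irreducibility and Generic Position in CPE

**The irreducibility assumption.** The maximum proportion satisfies [5, 10]
$$\kappa^*=\inf_{P_{\rm p}(S)>0}\frac{P_{\rm u}(S)}{P_{\rm p}(S)}=\pi+(1-\pi)\inf_{P_{\rm p}(S)>0}\frac{P_{\rm n}(S)}{P_{\rm p}(S)}.$$
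Irreducibility says that the last infimum is zero. If $P_{\rm p}$ has a bounded, compactly supported density and $P_{\rm n}$ is a nondegenerate Gaussian, it fails at every position of the Gaussian.

**The alternatives to irreducibility.** Zhu et al. [11] assume that the supremum of the class-posterior probability on some set is known. Hirose et al. [12] assume conditional independence of features within a class. Other work assumes a model for the density ratio [13] or symmetry of the unknown component [14]. The closest Fourier methods treat Gaussian location mixtures [15], or assume that one component's characteristic function is negligible against the other's at high frequencies [16]. In our setting, the negative characteristic function may dominate the positive one at every frequency.

**Generic position.** Let $P_{\rm n}^z$ be the law of $X+z$ for $X\sim P_{\rm n}$, and set
$$P_{\rm u}^z=\pi P_{\rm p}+(1-\pi)P_{\rm n}^z .$$
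We write $\Pr_z$ when the unlabeled data come from $P_{\rm u}^z$. The estimator knows neither $P_{\rm n}$ nor $z$.

**Definition 1 (Generic consistency).** A sequence of possibly randomized estimators $\hat\pi_n$, using $n$ positive and $n$ unlabeled examples, is *generically consistent at* $P_{\rm p}$ if the following holds. For every Borel probability measure $P_{\rm n}$ and every $\pi\in[0,1]$, we have $\hat\pi_n\to\pi$ in $\Pr_z$-probability for Lebesgue-almost every $z$.

Some exceptional set is unavoidable, since at $z=0$ one can move a multiple of $P_{\rm p}$ into the negative class without changing the data. By Fubini's theorem, generic consistency gives consistency in any random model in which the relative location of the classes has a density given their shapes and $\pi$. That density may be arbitrarily concentrated. The definition gives no guarantee when the classes are aligned by construction, for example by a common discretization.

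Treating exact alignment as a coincidence is the generic viewpoint principle of Freeman [17], developed for causal models by Besserve et al. [18]. It also underlies random-shift tests in spatial statistics [19].

## 3 Phase Matching for CPE (PhCPE)

We write $\mathcal F\mu(\omega)=\int e^{-\mathrm i\omega\cdot x}\mu(dx)$ and $\varphi=\mathcal FP_{\rm p}$. The measure $d\omega$ is normalized so that Fourier inversion and Plancherel's identity have no constants. The letter $\pi$ always means the class prior, and $|B|$ is the volume of a set $B$ of translations. The *Wiener norm* $\|g\|_A=\int|\mathcal Fg|\,d\omega$ satisfies
$$\|g\|_\infty\le\|g\|_A,\qquad \|g_1g_2\|_A\le\|g_1\|_A\|g_2\|_A. \tag{1}$$

Fix a cutoff $K>0$, and let $\Omega=[-K,K]^d$ and $D=\int_\Omega d\omega\le K^d$. The Fejér kernel $k$, defined by $\mathcal Fk(\omega)=\prod_i(1-|\omega_i|/K)_+$, is a probability density bounded by $D$. Put
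$$p=k*P_{\rm p},\qquad N=(1-\pi)\,k*P_{\rm n},\qquad u=k*P_{\rm u}^z=\pi p+N_z,$$
where $g_z=g(\cdot-z)$ and $\langle\cdot,\cdot\rangle$ will denote the $L^2$ inner product. Finally, let
$$W=W_K=\|p\|_A=\int\mathcal Fk\,|\varphi|\,d\omega,\qquad R=\|p\|_\infty\le W.$$
The numbers $W_K$ are positive and increase to $W_\infty=\int|\varphi|\,d\omega$.

### 3.1 Motivation

Let $\mathcal Fh$ equal the phase $\varphi/|\varphi|$ on $\Omega$ and zero elsewhere. Then $\langle h,p\rangle=W$, whereas Plancherel's identity gives $\int\langle h,N_z\rangle^2dz\le\|N\|_2^2$. So $\langle h,u\rangle/W$ is close to $\pi$ for most $z$, provided that $\|N\|_2\ll W$. A similar correlation is used to trace an individual in aggregate statistics [20].

For an arbitrary $P_{\rm n}$, however, $\|N\|_2$ can grow with $K$ much faster than $W$. We would like to clip $N$, but we only see $u$, and clipping $u$ entangles the two classes. We therefore clip with an exponential. For a current guess $t$,
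$$e^{-\lambda(u-tp)}=e^{-\lambda(\pi-t)p}\cdot e^{-\lambda N_z}. \tag{2}$$
The second factor is still a translate, and $\|1-e^{-\lambda N}\|_2^2\le\lambda$ for *every* $P_{\rm n}$. By (1), the first factor is close to its linearization in Wiener norm as long as $\lambda|\pi-t|W$ is small.

A better guess permits a larger $\lambda$, and a larger $\lambda$ produces a better guess. PhCPE iterates these two steps.

### 3.2 Practical Implementation

We use three independent samples: a positive sample $S_0$ of size $m$, and positive and unlabeled samples $S_{\rm p}$ and $S_{\rm u}$ whose sizes are Poisson with means $m$ and $n$. A Poisson sample can be extracted from a fixed sample of twice its mean size, except with exponentially small probability.

Let $\hat\varphi$ be the Fourier transform of the empirical distribution of $S_0$. Define a real function $h$ and a number $\hat W>0$ by
$$\mathcal Fh=1_\Omega\,\hat\varphi/|\hat\varphi|,\qquad \hat W=\int\mathcal Fk\,|\hat\varphi|\,d\omega, \tag{3}$$
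with $0/0=0$. Substituting density estimates into (2) would introduce a bias. We use instead an exactly unbiased estimate of (2),
$$Y(x)=\prod_{X\in S_{\rm u}}\Big(1-\frac{\lambda}{n}k(x-X)\Big)\prod_{X\in S_{\rm p}}\Big(1+\frac{t\lambda}{m}k(x-X)\Big),$$
and we estimate the residual $\pi-t$ by
$$\Gamma(t,\lambda)=\frac{\langle h,1-Y\rangle}{\lambda\hat W}. \tag{4}$$

> **Algorithm 1: PhCPE**
>
> **Input:** the samples $S_0,S_{\rm p},S_{\rm u}$, the parameters $m,n$, and the cutoff $K$.
>
> 1. Compute $h$ and $\hat W$ by (3), and set $t_0=0$.
> 2. For $\ell=0,1,2,\dots$, set $r_\ell=2^{-\ell}$ and $\lambda_\ell=1/(32r_\ell\hat W)$. Let $t_{\ell+1}$ be a point of $\{t_\ell+jr_\ell/2:\ j=0,\pm1,\pm2\}\cap[0,1]$ nearest to $t_\ell+\Gamma(t_\ell,\lambda_\ell)$.
>
> **Output:** $\hat\pi=\lim_\ell t_\ell$.

Since $|t_{\ell+1}-t_\ell|\le r_\ell$, stopping after $\ell$ rounds changes the output by at most $2^{1-\ell}$. Each round evaluates one $d$-dimensional integral. We make no claim of polynomial running time in $d$.

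### 3.3 Theoretical Justification

**One round of refinement.** Let $\Delta=\int\mathcal Fk\,|\hat\varphi-\varphi|\,d\omega$. In the next two lemmas we condition on a sample $S_0$ with $\Delta\le W/33$. We fix $r\in(0,1]$ and $t\in[0,1]$ with $|\pi-t|\le r$, and we set $\lambda=1/(32r\hat W)$. The constants in these lemmas and in Theorem 1 are absolute; in particular, they do not depend on $d$.

**Lemma 1.** *For all $z$ outside a set of volume at most $C\lambda$,*
$$|\mathbb E_z\Gamma(t,\lambda)-(\pi-t)|\le r/8.$$

**Lemma 2.** *For every $z$,*
$$\Pr\nolimits_z\big(|\Gamma(t,\lambda)-\mathbb E_z\Gamma(t,\lambda)|>r/8\big)\le\frac{C\lambda D(1+\lambda R)}{\min(m,n)}.$$

**A bound that does not involve the negative class.** The parameters $\lambda_\ell$ grow geometrically, so all the rounds needed for a given accuracy cost only a constant times the last one.

**Theorem 1.** *Let $P_{\rm p}$ and $P_{\rm n}$ be any probability measures on $\mathbb R^d$, let $\pi\in[0,1]$, and let $s\in(0,1]$. There is a set $B\subset\mathbb R^d$, depending on the data only through $S_0$, such that*
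$$|B|\le\frac{C}{s\max(W,\hat W)}$$
*and, for every $z$,*
$$\Pr\nolimits_z\big(|\hat\pi-\pi|>s,\ z\notin B\big)\le C\left[\frac{D^2}{mW^2}+\frac{D}{\min(m,n)}\Big(\frac1{sW}+\frac{R}{s^2W^2}\Big)\right]. \tag{5}$$

If the translation is random, independent of $S_0$, and has density at most $M$, the total failure probability is therefore at most $CM/(sW)$ plus the right side of (5). Since $R\le W$, the only feature of the two distributions needed to evaluate this bound is $W$. It can be estimated from positive data alone: $\hat W$ has root mean square error at most $D/\sqrt m$.

**Consistency without irreducibility.** Letting the cutoff grow gives our main result.

**Theorem 2.** *For each $d$ there is a single sequence of estimators $\hat\pi_n$ with the following property. If $\int|\varphi|\,d\omega=\infty$, then for every probability measure $P_{\rm n}$, every $\pi\in[0,1]$, and Lebesgue-almost every $z$,*
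$$\hat\pi_n\to\pi\qquad \Pr\nolimits_z\text{-almost surely}.$$

The integral may diverge arbitrarily slowly, and the estimator is not told how fast. The negative class need not have a density or any moments.

**The condition is nearly necessary.** A sufficiently smooth positive class can be hidden by one negative distribution at many positions simultaneously.

**Theorem 3.** *Let $P_{\rm p}$ be supported in $[0,1]^d$, let $\eta\in(\frac12,1]$, and suppose that*
$$V=\int|\varphi(\omega)|\log^\eta(e+|\omega|)\,d\omega<\infty.$$
*For every sequence of estimators, even one that knows $P_{\rm p}$, there are $\pi\in(0,1)$ and a distribution $P_{\rm n}$ with bounded density such that*
$$\Big|\Big\{z:\ \limsup_n\Pr\nolimits_z\big(|\hat\pi_n-\pi|\ge c/V\big)\ge\tfrac18\Big\}\Big|\ge\tfrac18,$$
*where $c=c(d,\eta)>0$. In particular, no estimator is generically consistent at $P_{\rm p}$.*

After rescaling, the last conclusion applies to any compact support. The theorem also shows that, in fixed dimension, the factor $1/W$ in Theorem 1 is optimal for *each* such $P_{\rm p}$, apart from the logarithmic weight.

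**Convergence analysis.** For $0<a<d/2$, let $\mathcal P(a,c_0,R_0)$ consist of the distributions on $[0,1]^d$ that have density at most $R_0$ and satisfy $W_K\ge c_0K^a$ for all $K\ge1$. By the Cauchy–Schwarz inequality, bounded densities cannot have an exponent above $d/2$. Suppose that we have exactly $m$ positive and $n$ unlabeled examples, and that the translation $Z$ is uniform on $[0,1]^d$. Put
$$\varepsilon_{m,n}=n^{-a/d}+m^{-a/(2d-2a)}.$$

**Theorem 4.** *Probabilities below are over $Z$ and the samples.*

*1) For every $\delta>0$, PhCPE with a suitable cutoff satisfies $|\hat\pi-\pi|\le C\varepsilon_{m,n}$ with probability at least $1-\delta$, for all $P_{\rm p}\in\mathcal P(a,c_0,R_0)$, all $P_{\rm n}$ and all $\pi$. Here $C=C(a,d,c_0,R_0,\delta)$.*

*2) There is $c=c(a,d)>0$ such that the following holds when $c_0\le c$, $R_0\ge2$ and $m\ge n\ge2$. For every estimator there are $P_{\rm p}\in\mathcal P(a,c_0,R_0)$, $P_{\rm n}$ and $\pi\in(0,1)$ for which $|\hat\pi-\pi|\ge c\,\varepsilon_{m,n}/\sqrt{\log n}$ with probability at least $\frac13$.*

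For comparison, irreducibility alone permits arbitrarily slow convergence [5].

## 4 Examples

**Distributions without a continuous density.** An integrable characteristic function forces a bounded continuous density on $\mathbb R^d$. Theorem 2 therefore covers every $P_{\rm p}$ without one. This includes uniform distributions on arbitrary sets, truncated Gaussians, exponential distributions, and distributions on lower-dimensional sets.

**An exact threshold.** Let $P_{\rm p}$ have density proportional to $(1-|x|^2)^b$ on the unit ball, with $b\ge0$. Then $\varphi(\omega)$ is a multiple of $|\omega|^{-d/2-b}J_{d/2+b}(|\omega|)$, which oscillates with amplitude of order $|\omega|^{-(d+1)/2-b}$. By Theorems 2 and 3, generic consistency is possible **if and only if** $b\le(d-1)/2$. So the positive density may have roughly $d/2$ derivatives.

For the uniform distribution on a ball, with $d\ge2$ and $m=n$, Theorem 4 gives the rate $n^{-(d-1)/(2d+2)}$ against every negative class. The exponent approaches $\frac12$ as $d$ grows, although the constant depends on $d$.

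**Smooth distributions.** Theorem 1 is informative even when $W_\infty<\infty$. Let $P_{\rm p}$ have a bounded density $f$ on $[0,1]^d$, and let $P_{\rm n}$ be uniform on a cube of large volume $v$. Then $\kappa^*$ has bias $s=(1-\pi)/(v\|f\|_\infty)$ on a set of translations of volume asymptotic to $(1-\pi)/(s\|f\|_\infty)$. For PhCPE with a large cutoff, the exceptional volume is at most $C/(s\|f\|_A)$.

If $f$ is the $d$-fold product of a density $f_1$, then $\|f\|_A/\|f\|_\infty=(\|f_1\|_A/\|f_1\|_\infty)^d$. The base exceeds one unless $f_1$ is symmetric about some point, because equality forces a translate of $f_1$ to have a nonnegative Fourier transform.

## 5 Conclusion

When the positive characteristic function is not integrable, the class prior can be estimated consistently for every negative distribution at almost every position. For compactly supported positives this condition is sharp up to a logarithmic weight, and PhCPE attains nearly minimax rates. Our study is theoretical. Closing the logarithmic gap and finding an efficient implementation in high dimensions remain open.

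# Appendix

## A Proofs

For a Poisson sample $S$ with finite intensity measure $\mu$ and a bounded function $g$, conditioning on the sample size gives
$$\mathbb E\prod_{X\in S}(1+g(X))=\exp\int g\,d\mu. \tag{6}$$
Hence $\mathbb E_zY=e^{-\lambda(u-tp)}$. By (3),
$$\|\mathcal Fh\|_\infty\le1,\qquad\|h\|_2^2\le D,\qquad\|h\|_\infty\le D.$$
Expanding the products shows that $\|1-Y\|_1$ is at most exponential in the sample sizes. It therefore has finite moments, which justifies the exchanges of expectation and integration below.

### A.1 Proof of Lemma 1

By Plancherel's identity and the triangle inequality, $|\langle h,p\rangle-\hat W|\le\Delta$ and $|W-\hat W|\le\Delta$. Since $\Delta\le W/33$,
$$\tfrac{32}{33}W\le\hat W\le\tfrac{34}{33}W,\qquad \big|\langle h,p\rangle/\hat W-1\big|\le\tfrac1{32}. \tag{7}$$

Put $\tau=\pi-t$, $w=1-e^{-\lambda\tau p}$ and $q=1-e^{-\lambda N}$. By (2), $1-\mathbb E_zY=w+(1-w)q_z$. Therefore
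$$\mathbb E_z\Gamma=\tau\frac{\langle h,p\rangle}{\hat W}+32r\langle h,w-\lambda\tau p\rangle+32r\Psi(z),\qquad\Psi(z)=\langle h(1-w),q_z\rangle.$$
By (7), the first term is within $r/32$ of $\tau$.

For the second term, $\theta=\lambda|\tau|W\le33/32^2<1/31$. Applying (1) to the exponential series gives
$$\|w-\lambda\tau p\|_A\le e^\theta-1-\theta\le\theta^2,\qquad\|w\|_A\le e^\theta-1\le1.$$
As $\|\mathcal Fh\|_\infty\le1$, the second term has absolute value at most $32r\theta^2\le r/16$.

For the third term, $\mathcal F(hw)=\mathcal Fh*\mathcal Fw$, so $\|\mathcal F(h(1-w))\|_\infty\le2$. Also $0\le q\le\min(1,\lambda N)$ and $\int N\le1$, so $\|q\|_2^2\le\lambda$. Since $\mathcal F\Psi=\mathcal F(h(1-w))\,\overline{\mathcal Fq}$, we obtain
$$\int\Psi(z)^2dz\le4\lambda.$$
Thus $|\Psi(z)|\le2^{-10}$ outside a set of volume at most $2^{22}\lambda$. For such $z$ the third term has absolute value at most $r/32$, and the three errors sum to at most $r/8$. ∎

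### A.2 Proof of Lemma 2

Let $\nu=\min(m,n)$ and $\epsilon=\lambda D(1+\lambda R)/\nu$. We may assume $\epsilon\le\frac12$, since otherwise the claim is trivial. As $\lambda|\pi-t|R\le1$, we have $0<\mathbb E_zY(x)\le e^{1-\lambda N_z(x)}$.

Let $\rho=P_{\rm u}^z/n+t^2P_{\rm p}/m$. Applying (6) to $Y(x)Y(y)$ gives
$$\operatorname{Cov}(Y(x),Y(y))=\mathbb E_zY(x)\,\mathbb E_zY(y)\,\big(e^{\gamma(x,y)}-1\big),$$
where
$$\gamma(x,y)=\lambda^2\int k(x-x')k(y-x')\rho(dx')\ge0.$$
We have $k*\rho\le(N_z+2R)/\nu$. Using $k\le D$ and $\int k=1$, respectively,
$$\gamma(x,y)\le\frac{\lambda D}{\nu}\big(\lambda N_z(x)+2\lambda R\big)\le\frac{\lambda N_z(x)}2+1,\qquad\int\gamma(x,y)\,dy\le\frac{\lambda}{\nu}\big(\lambda N_z(x)+2\lambda R\big).$$
Since $e^\gamma-1\le\gamma e^\gamma$, it follows that for every $x$,
$$\int\operatorname{Cov}(Y(x),Y(y))\,dy\le e^{3-\lambda N_z(x)/2}\,\frac\lambda\nu\big(\lambda N_z(x)+2\lambda R\big)\le\frac{2e^3\lambda(1+\lambda R)}{\nu}.$$

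The covariance kernel is symmetric and nonnegative. The inequality $|h(x)h(y)|\le\frac12(h(x)^2+h(y)^2)$ and the bound $\|h\|_2^2\le D$ now give $\operatorname{Var}\langle h,1-Y\rangle\le2e^3\epsilon$. As $\Gamma=32r\langle h,1-Y\rangle$, Chebyshev's inequality proves the lemma. ∎

### A.3 Proof of Theorem 1

At each frequency, $\mathbb E|\hat\varphi-\varphi|^2\le1/m$. The Cauchy–Schwarz inequality gives $\mathbb E\Delta^2\le D^2/m$, so
$$\Pr(\Delta>W/33)\le CD^2/(mW^2). \tag{8}$$
On this event set $B=\emptyset$. From now on, condition on a sample $S_0$ with $\Delta\le W/33$.

Let $\ell_0$ be the least integer with $3r_{\ell_0}\le s$, so that $r_{\ell_0}>s/6$. For $\ell<\ell_0$ define
$$\mathcal T_\ell=\{t\in r_\ell\mathbb Z\cap[0,1]:\ |t-\pi|\le r_\ell\}.$$
This set is deterministic and has at most three elements. Let $B$ be the set of $z$ at which the inequality of Lemma 1 fails for some $\ell<\ell_0$ and $t\in\mathcal T_\ell$, with $r=r_\ell$. The condition $z\in B$ is jointly measurable in $(z,S_0)$. By (7),
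$$\sum_{\ell<\ell_0}\lambda_\ell\le\frac{C}{s\max(W,\hat W)},\qquad\sum_{\ell<\ell_0}\lambda_\ell^2\le\frac C{s^2W^2}.$$
Lemma 1 now gives the bound on $|B|$.

Let $z\notin B$. By Lemma 2 and a union bound, except with probability at most the second term of (5),
$$|t+\Gamma(t,\lambda_\ell)-\pi|\le r_\ell/4\qquad\text{for all }\ell<\ell_0,\ t\in\mathcal T_\ell. \tag{9}$$

Assume (9). We show by induction that $t_\ell\in r_\ell\mathbb Z$ and $|t_\ell-\pi|\le r_\ell$ for $\ell\le\ell_0$. This holds for $\ell=0$. Suppose that it holds for some $\ell<\ell_0$. The candidates for $t_{\ell+1}$ form a grid of mesh $r_\ell/2$ in
$$I=[t_\ell-r_\ell,t_\ell+r_\ell]\cap[0,1].$$
The grid includes the endpoints of $I$, and $\pi\in I$. Choosing the nearest candidate amounts to projecting onto $I$ and then rounding. Projection does not increase the distance to $\pi$, and rounding adds at most $r_\ell/4$. By (9), $|t_{\ell+1}-\pi|\le r_\ell/2=r_{\ell+1}$. Clearly $t_{\ell+1}\in r_{\ell+1}\mathbb Z$.

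The later rounds move the estimate by at most $2r_{\ell_0}$ in total, so $|\hat\pi-\pi|\le3r_{\ell_0}\le s$. Adding (8) proves (5). ∎

### A.4 Proof of Theorem 2

At stage $i=1,2,\dots$, run Algorithm 1 on fresh observations with $K=i$ and both sample-size parameters equal to $i^{2d+2}$. Denote the results by $\hat\pi^{(i)}$ and $\hat W_i$. Call stage 1 a *record*, and call a later stage a record if its $\hat W_i$ is at least twice that of the preceding record. Let $\hat\pi_n$ be the output of the last record stage completed within the first $n$ observations of each kind, or $0$ if there is none.

Fix $s\in(0,1]$, and let $B_i$ be the set from Theorem 1 at stage $i$. At that stage $D\le i^d$, $R\le W_i$ and $W_i\ge W_1>0$. The right sides of (5) and (8) are therefore $O(i^{-2})$.

By (8) and the Borel–Cantelli lemma, almost surely (7) holds at all sufficiently late stages. Since $W_i\to\infty$, we get $\hat W_i\to\infty$, and there are infinitely many records. The doubling rule gives
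$$\sum_{i\text{ record}}|B_i|\le\frac Cs\sum_{i\text{ record}}\frac1{\hat W_i}<\infty.$$
Hence almost every $z$ belongs to $B_i$ for only finitely many records $i$.

The records and the sets $B_i$ are determined by the samples $S_0$ of the stages, whose joint law does not depend on $z$. By Fubini's theorem, for almost every fixed $z$, almost surely $z\in B_i$ for only finitely many records. For such a $z$, (5) and the Borel–Cantelli lemma show that almost surely only finitely many stages have both $z\notin B_i$ and $|\hat\pi^{(i)}-\pi|>s$.

Thus $\limsup_n|\hat\pi_n-\pi|\le s$ almost surely. Taking $s=1,\frac12,\frac13,\dots$ finishes the proof. ∎

### A.5 A Random Negative Class

Both lower bounds hide the positive class under correlated Gaussian noise, a device familiar from differential privacy [21]. From here on, constants may depend on $d$, $\eta$ and $a$.

Let $Q=[-1,1]^d$. Let $\Lambda$ be the set of nonzero $\omega$ for which $e^{\mathrm i\omega\cdot x}$ has period 2 in each coordinate. The functions $e_\omega(x)=\cos(\omega\cdot x)+\sin(\omega\cdot x)$, $\omega\in\Lambda$, form an orthonormal basis of the mean-zero functions for the uniform distribution on $Q$. Given weights $\sigma_\omega=\sigma_{-\omega}\ge0$ and independent standard normal variables $\zeta_\omega$, set
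$$G=\sum_{\omega\in\Lambda}\sigma_\omega\zeta_\omega e_\omega.$$
The covariance of $G$ is $\sum\sigma_\omega^2\cos(\omega\cdot(x-y))$, so $G$ is stationary. The Salem–Zygmund inequality [22, Chapter 6] states that, for $M\ge2$ and $\Lambda'\subset\Lambda\cap\{|\omega|\le M\}$,
$$\mathbb E\Big\|\sum_{\Lambda'}\sigma_\omega\zeta_\omega e_\omega\Big\|_\infty\le C\Big(\log M\sum_{\Lambda'}\sigma_\omega^2\Big)^{1/2}. \tag{10}$$
In both applications, summing (10) over blocks of frequencies will show that $G$ is continuous with mean zero, and that the event $\mathcal E=\{\|G\|_\infty\le2^{-d-2}\}$ has probability at least $0.99$.

Let $\pi\le\frac12$. On $\mathcal E$, give $P_{\rm n}$ the density $(2^{-d}+G/(1-\pi))1_Q$. Otherwise let $P_{\rm n}$ be uniform on $Q$. Draw $Z$ independently and uniformly from $[0,1]^d$, so that $Q+Z\supset[0,1]^d$.

For $g$ supported in $[0,1]^d$, let $g^\circ$ be its 2-periodization minus its mean. If $P_{\rm p}$ has density $f$, then on $\mathcal E$ the unlabeled density is
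$$(2^{-d}+H)1_{Q+Z},\qquad H=\pi f^\circ+G(\cdot-Z), \tag{11}$$
and it is at least $2^{-d-2}$ on $Q+Z$. By stationarity, $G(\cdot-Z)$ has the law of $G$ and is independent of $Z$. We say that a sample is *generated from* $(Z,H)$ if it is drawn from $(2^{-d}+H)1_{Q+Z}$ when this is a density, and uniformly from $Q$ otherwise. This rule does not involve $\pi$.

Dividing the coefficient of $e_\omega$ by $\sigma_\omega$ turns $g^\circ+G$ into $\mathbf v(g)+\zeta$, where $\mathbf v$ is linear and
$$|\mathbf v(g)|^2=4^{-d}\sum_\Lambda|\mathcal Fg(\omega)|^2/\sigma_\omega^2.$$
We omit frequencies at which both $\sigma_\omega$ and $\mathcal Fg$ vanish. For $\mathbf v,\mathbf v'\in\ell^2$, Pinsker's inequality bounds the total variation distance between the corresponding laws:
$$\mathrm{TV}(\mathbf v+\zeta,\ \mathbf v'+\zeta)\le|\mathbf v-\mathbf v'|/2. \tag{12}$$

### A.6 Proof of Theorem 3

Since $V<\infty$, the distribution $P_{\rm p}$ has a continuous density $f$. Put $L(\omega)=\log^\eta(e+|\omega|)$ and
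$$V'=\sum_{\Lambda\cup\{0\}}|\varphi(\omega)|L(\omega)\ge1.$$
Let $\chi$ be smooth, compactly supported, and equal to one on $[0,1]^d$. Then $\varphi=\varphi*\mathcal F\chi$. Since $\mathcal F\chi$ decays rapidly and $L(\omega)\le L(\omega')(1+|\omega-\omega'|)$, summing this identity over the lattice gives $V'\le CV$.

Choose $\sigma_\omega^2=c_1^2|\varphi(\omega)|/(L(\omega)V')$. Then
$$\sum_\Lambda\sigma_\omega^2L(\omega)^2\le c_1^2,\qquad|\mathbf v(f)|\le V'/c_1.$$
Applying (10) to the blocks $\{2^j\le\log(e+|\omega|)<2^{j+1}\}$ gives
$$\mathbb E\|G\|_\infty\le Cc_1\sum_{j\ge0}2^{j(1/2-\eta)}\le C'c_1.$$
Fix $c_1$ so small that $\Pr(\mathcal E)\ge0.99$.

Compare $\pi=\frac14$ with $\pi=\frac14+2c/V$. For small $c$ both values are at most $\frac12$, because $V\ge1/C$. The positive sample has the same law in both cases and is independent of everything else. By (11) and (12), for every $n$ the two laws of the data are within total variation distance
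$$0.02+cV'/(c_1V)\le\tfrac12,$$
provided that $c$ is small.

Choose between the two values of $\pi$ with a fair coin. Every estimator then has error at least $c/V$ with probability at least $\frac14$. By the reverse Fatou lemma,
$$\mathbb E_{\pi,G}\int_{[0,1]^d}\limsup_n\Pr\nolimits_z\big(|\hat\pi_n-\pi|\ge c/V\big)\,dz\ge\tfrac14.$$
For some $(\pi,G)$ the integral is at least $\frac14$. Its integrand is at most one, so it is at least $\frac18$ on a set of volume at least $\frac18$. ∎

### A.7 Proof of Theorem 4

**Upper bound.** Run Algorithm 1 with parameters $\lfloor m/3\rfloor$ and $\lfloor n/2\rfloor$, and output $0$ if the data run out. We may assume that $\min(m,n)$ exceeds a large constant, since otherwise the claim holds by enlarging $C$. The data then run out with probability at most $\delta/4$. Take
$$K=c_2\min\big(n^{1/d},m^{1/(2d-2a)}\big)\ge1,\qquad s=C_2K^{-a},$$
where $c_2\le1$; we may also assume $s\le1$. Then
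$$sW\ge C_2c_0,\qquad R\le R_0,\qquad D\le\min(m,n),\qquad\frac{D^2}{mW^2}\le\frac{c_2^{2d-2a}}{c_0^2}.$$
For small $c_2$ and large $C_2$, each term in (5), as well as $\Pr(Z\in B)$, is at most $\delta/4$. Since $s\le C\varepsilon_{m,n}$, this proves 1).

**A random positive class.** Put $\alpha=d/2-a>0$. Fix a smooth density $f_0\le\frac32$, supported in $[0,1]^d$, with $f_0\ge1$ on $[\frac14,\frac34]^d$. Fix a nonzero smooth function $\psi$, supported in $(0,1)^d$, with $\int\psi=0$ and $|\psi|\le1$. Define
$$f=f_0+\sum_{j\ge j_0}g_j,\qquad g_j(x)=2^{-j\alpha}\sum_i\xi_{j,i}\,\psi(2^jx-i).$$
Here $i$ indexes the $2^{(j-1)d}$ dyadic cubes of side $2^{-j}$ in $[\frac14,\frac34]^d$, and the $\xi_{j,i}$ are independent and uniform on $[-1,1]$. For a large constant $j_0$, we have $\sum_{j\ge j_0}\|g_j\|_\infty\le\frac12$. Hence $f$ and its partial sums are densities that are at most 2 everywhere and at least $\frac12$ on $[\frac14,\frac34]^d$.

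The uniform law $\mu$ on a cube $(-1,1)^M$ is the image of a standard Gaussian under a 1-Lipschitz bijection. It therefore inherits the Gaussian Poincaré inequality and Talagrand's inequality [23]:

- A function with Lipschitz constant $b$ has variance at most $b^2$ under $\mu$.
- Any law $\mu'$ can be coupled with $\mu$ so that the mean squared distance is at most $2\,\mathrm{KL}(\mu'\|\mu)$.

We check that $f$ usually belongs to the class. Let $U_j=\int_{[-2^j,2^j]^d}|\mathcal Ff|\,d\omega$, and condition on all levels other than $j$. We have
$$|\mathcal Fg_j(\omega)|=2^{-j(\alpha+d)}|\mathcal F\psi(2^{-j}\omega)|\,\Big|\sum_i\xi_{j,i}e^{-\mathrm i2^{-j}\omega\cdot i}\Big|.$$
By Khintchine's inequality, the last factor has expectation at least a constant times $2^{jd/2}$. The nonzero analytic function $\mathcal F\psi$ does not vanish identically on $[-1,1]^d$. By the symmetry of $\xi_j$ and the inequality $|x+y|+|x-y|\ge2|y|$,
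$$\mathbb EU_j\ge\mathbb E\int_{[-2^j,2^j]^d}|\mathcal Fg_j|\,d\omega\ge c_32^{ja}.$$
The summands of $g_j$ have disjoint supports, so
$$\|g_j\|_2\le2^{-j(\alpha+d/2)}|\xi_j|. \tag{13}$$
By (13) and the Cauchy–Schwarz inequality, $U_j$ is $2^{-j\alpha}$-Lipschitz in $\xi_j$. Chebyshev's inequality gives $\Pr(U_j<c_32^{ja}/2)\le C2^{-jd}$. For large $j_0$, with probability at least $0.99$ none of these events occurs.

If $2^{j+1}\le K<2^{j+2}$, then $W_K\ge2^{-d}U_j$. For $1\le K<2^{j_0+1}$, the quantity $W_K\ge W_1$ is bounded below by a constant, because $|\varphi(\omega)|\ge\frac12$ when $\|\omega\|_1\le\frac12$. Thus, for small $c_0$, the density $f$ belongs to $\mathcal P(a,c_0,2)$ with probability at least $0.99$.

**Choice of scales.** Let $j_1\ge j_0$ be the least integer for which $K=2^{j_1}$ satisfies $K^d\ge n$ or $K^{d+2\alpha}\ge m$. Put $J=j_1$ if $K^d\ge n$, and $J=2j_1$ otherwise. Set
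$$s=\theta K^{-a}/\sqrt{j_1},$$
where $\theta\le\frac12$ is a small constant chosen last. Since $d+2\alpha=2d-2a$, we have $s\ge c'\theta\,\varepsilon_{m,n}/\sqrt{\log n}$.

Use the negative class of Section A.5, independently of $\xi$, with
$$\sigma_\omega^2=\frac{c_1^2}{j_1}\,|\omega|^{-d}\min\Big(\frac{|\omega|}K,\frac K{|\omega|}\Big)^{2\beta},\qquad\beta=\tfrac12\min(a,\alpha).$$
Applying (10) to dyadic shells gives
$$\mathbb E\|G\|_\infty\le Cc_1\sum_{j\ge1}\sqrt{j/j_1}\;2^{-\beta|j-j_1|}\le C'c_1.$$
Fix $c_1$ so that $\Pr(\mathcal E)\ge0.99$.

Because $2\beta\le d$, for every $j\ge0$,
$$\sigma_\omega^{-2}\le Cj_12^{jd+2\beta|j-j_1|}\big(1+(2^{-j}|\omega|)^{2d}\big).$$
Each derivative of $g_j$ of order $d$ has $L^2$ norm at most $C2^{jd}$ times the right side of (13). Parseval's identity therefore gives
$$|\mathbf v(g_j)|\le C\sqrt{j_1}\,2^{\beta|j-j_1|-j\alpha}|\xi_j|,\qquad|\mathbf v(f_0)|\le C\sqrt{j_1}\,K^\beta. \tag{14}$$

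Write $f=f_{\rm lo}+f_{\rm mid}+f_{\rm hi}$. Here $f_{\rm lo}$ contains $f_0$ and the levels $j\le j_1$, $f_{\rm mid}$ contains the levels $j_1<j\le J$, and $f_{\rm hi}$ contains the rest. Split $\xi$ in the same way, and let $\mathbf X$ denote the positive sample. Fix $\pi\le s$. We remove the three parts of $f$ from $H$ in (11), while $\mathbf X$ continues to be drawn from $f$.

**High levels.** On $\mathcal E$, the unlabeled densities with and without $f_{\rm hi}$ are both at least $2^{-d-2}$ on $Q+Z$. Given $(\xi,G,Z)$, the divergence between the two unlabeled samples is at most $Cns^22^{-2J\alpha}$, since $\mathrm{KL}\le\chi^2$ for each observation. If $J=j_1$, this is at most $C\theta^2nK^{-d}\le C\theta^2$. If $J=2j_1$, it is at most $C\theta^2nK^{-d-2\alpha}\le C\theta^2$, because $n\le m$. So generating the unlabeled sample from
$$\big(Z,\ \pi(f_{\rm lo}+f_{\rm mid})^\circ+G(\cdot-Z)\big)$$
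changes the law of the data by at most $0.01+C\theta$ in total variation.

**Low levels.** Since $|\xi_j|\le2^{jd/2}$ and $\beta<a$, (14) gives
$$\pi|\mathbf v(f_{\rm lo})|\le C\theta K^{-a}\sum_{j=0}^{j_1}2^{\beta(j_1-j)+ja}\le C'\theta.$$
By (12), applied conditionally on $(\xi,\mathbf X,Z)$, removing $f_{\rm lo}$ costs at most $C\theta$.

**Middle levels.** These are present only if $J=2j_1$, and then $K^{d+2\alpha}\ge m$. Write $\pi\mathbf v(f_{\rm mid})=T\xi_{\rm mid}=\sum_jT_j\xi_j$, where $T$ is linear. We must compare $(\mathbf X,T\xi_{\rm mid}+\zeta)$ with $(\mathbf X,\zeta)$.

By (14), $\|T_j\|\le C\theta K^{-a}2^{\beta(j-j_1)-j\alpha}$, and $T_j$ has rank at most $2^{jd}$. Since $2\beta\le\alpha$, the operator and Frobenius norms satisfy
$$\|T\|\le C\theta K^{-d/2},\qquad\|T^*T\|_F=\Big\|\sum_jT_jT_j^*\Big\|_F\le C\theta^2K^{-2a}\sum_{j\le2j_1}2^{ja}\le C'\theta^2.$$

We first remove the dependence on $\mathbf X$, by a data-processing argument like that of [24]. By the independence of the levels, the mutual information satisfies
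$$I(\mathbf X;\xi_{\rm mid})\le I(\mathbf X;\xi_{\rm mid},\xi_{\rm hi}\mid\xi_{\rm lo})\le m\,\mathbb E\,\mathrm{KL}(f\|f_{\rm lo})\le CmK^{-2\alpha}\le CK^d.$$
Given $\mathbf X$, couple the posterior law of $\xi_{\rm mid}$ with its prior law by Talagrand's inequality. By (12), replacing $\xi_{\rm mid}$ with a copy $\xi'$ independent of $\mathbf X$ costs at most
$$\tfrac12\|T\|\sqrt{2I(\mathbf X;\xi_{\rm mid})}\le C\theta.$$

We then remove $T\xi'$ by the second-moment method [25]. With a further independent copy $\xi''$,
$$1+\chi^2(T\xi'+\zeta\,\|\,\zeta)=\mathbb Ee^{\langle T\xi',T\xi''\rangle}\le\det\big(\mathrm{Id}-(T^*T)^2\big)^{-1/2}\le e^{\|T^*T\|_F^2}.$$
For the first inequality, use $\mathbb Ee^{\langle x,\xi'\rangle}\le e^{|x|^2/2}$ to replace $\xi'$ and then $\xi''$ by standard Gaussian vectors. The second holds once $\theta$ is so small that $\|T^*T\|_F^2\le\frac12$. This step costs at most $C\theta^2$ in total variation.

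**Conclusion.** For every $\pi\le s$, the law of the data is within $0.01+C\theta$ of a law that does not depend on $\pi$. Choose $\theta$ so that this is at most $\frac1{10}$. The laws for $\pi=s/2$ and $\pi=s$ are then within $\frac15$ of each other. Averaged over these two values and over $(\xi,G)$, every estimator has error at least $s/4$ with probability at least $\frac25$. Discarding the densities $f$ outside the class loses at most $0.01$. Some admissible triple $(P_{\rm p},P_{\rm n},\pi)$ therefore has failure probability at least $\frac13$, which proves 2). ∎
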